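# A √p eigenvalue barrier for asymptotically independent white noise U-statistics, and the multiplicative chaos beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2026) proved that the $\ell_a$-type $U$-statistics for high-dimensional white noise are asymptotically normal and independent across even orders $a$ when the entrywise absolute value of the covariance matrix has bounded spectral norm. We determine how far this condition can be relaxed. We work under the independent-component null, with uniformly square-integrable innovations, fixed orders and a fixed number $q$ of lags. For covariance matrices with trace $p$ and variances in $[1/2,2]$, it suffices that the largest eigenvalue be $o(\sqrt p)$. No weaker eigenvalue condition suffices: every sequence of spectra with largest eigenvalue at least $c\sqrt p$ is realized in this class by matrices for which all orders $a\ge4$ fail to be normal. We then find the joint limit in a model with a diverging number of factors and random loadings. Order two stays normal. Past an explicit threshold, the higher orders converge to dependent Taylor coefficients of a real holomorphic multiplicative chaos. Finally, whenever order two is asymptotically normal, it explains at most a fraction $1/\{q^{n-1}(2n-1)!!\}$ of the limiting variance of order $2n$, and only the chaos law attains this bound.

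## 1. Introduction

A white noise test for a large panel has to be calibrated without knowing how the series in the panel are correlated with each other. Given centred $p$-dimensional observations $x_1,\dots,x_T$ with covariance matrix $\Sigma=(\sigma_{ij})$, the null hypothesis is
$$H_0:\ x_1,\dots,x_T\ \text{ are independent},$$
and $\Sigma$ is a nuisance parameter. Xu (2026) introduced one $U$-statistic for each even order $a$, aimed at the entrywise $\ell_a$-norms of the autocovariance matrices. These statistics lie between the sum test of Li et al. (2019) and the maximum test of Chang et al. (2017). Their null limits are independent standard normal variables when $\||\Sigma|\|_2=O(1)$, subject to moment and non-degeneracy conditions. We ask for which $\Sigma$ this calibration remains correct, and what replaces it when it fails.

Three lines of work bear on the question. The first concerns order two. Li et al. (2019) and Chang et al. (2026) assume bounded eigenvalues, and the latter do not need independent components. For mean tests, the standard condition is that of Chen and Qin (2010),
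$$\operatorname{tr}\Sigma^4=o\{(\operatorname{tr}\Sigma^2)^2\},\tag{1}$$
which allows the largest eigenvalue to grow at any rate $o(p)$ when $\operatorname{tr}\Sigma=p$. The second line gives sufficient conditions at higher orders. He et al. (2021) use mixing or moment identities. The general theory of Zhang et al. (2023, Assumption 3(a)) uses
$$\sum_{i,j,k,l}(\sigma_{ij}\sigma_{jk}\sigma_{kl}\sigma_{li})^{a/2}=o\Big\{\Big(\sum_{i,j}\sigma_{ij}^a\Big)^2\Big\}.\tag{2}$$
The third line calibrates mean tests by resampling under arbitrary covariance (Wang and Xu, 2022; Shu and Zhu, 2026). Shu and Zhu note that a common factor can leave different orders non-normal and dependent.

These results do not locate the point at which the normal calibration breaks down. We show that it comes much earlier at orders $a\ge4$ than (1) suggests. Under the independent-component null, with uniformly square-integrable innovations and fixed orders and lags, we prove the following.

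1. The weakest eigenvalue condition is $\|\Sigma\|_2=o(\sqrt p)$, among matrices with trace $p$ and variances in $[1/2,2]$. The lower bound holds for each spectrum separately, and one matrix defeats all orders $a\ge4$ at once (Theorem 2).
2. In a model with $d\to\infty$ randomly loaded factors of fixed strength, (1) holds, but order $a\ge4$ has a transition at $p\asymp d^{a/2}$. Beyond it, the one-lag statistics converge to normalized Taylor coefficients of
$$(1-w^2)^{1/4}\exp\Big(\sum_{k\ge1}\frac{Z_kw^k}{\sqrt{2k}}\Big),\qquad Z_k\ \text{i.i.d. } N(0,1).\tag{3}$$
Theorem 3 gives the joint limit through the whole transition.
3. This example is extremal. Among all limits in which order two is normal, the chaos law is the only one that maximizes the variance of order $2n$ explained by order two (Theorem 4).

The starting point is a necessary and sufficient condition for normality (Theorem 1). For $a\ge4$ it is equivalent to (2) with absolute values inserted. The absolute values cannot be removed when $a=6,10,14,\dots$ (Corollary 1).

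The series (3) is a real, mean-one version of the holomorphic multiplicative chaos of Najnudel et al. (2023) with parameter $1/2$. A similar series describes characteristic polynomials of real i.i.d. matrices (Bordenave et al., 2022). It appears here because $\Sigma$ enters an autocovariance matrix twice, through its rows and through its columns. Each side contributes a perfect matching, and the cycles formed by the two matchings produce the variables $Z_k$. That limits of bounded-degree Gaussian polynomials are again Gaussian polynomials is a general theorem of Herry et al. (2024). Our task is to identify the polynomial and the threshold.

Section 2 sets up the statistic, Section 3 states the results and Section 4 evaluates them in examples. Section 5 contains the proofs and Section 6 concludes.

## 2. Basic Setup and Statistic

### 2.1 Notation and asymptotic conventions

Limits are taken as $T\to\infty$. The dimension $p$ and the matrix $\Sigma\ne0$ may depend on $T$ arbitrarily. The number of lags $q$ and a finite set $\mathcal A$ of positive even orders are fixed. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $[a]=\{1,\dots,a\}$, and $H_k$ for the monic Hermite polynomials orthogonal under $N(0,1)$. Put $s_a=\sum_{i,j}\sigma_{ij}^a$ and
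$$B_2=\Sigma,\qquad B_a=\big(|\sigma_{ij}|^{a/2}\big)_{i,j}\ \ (a\ge4),\qquad \delta_a=\delta_a(\Sigma)=\frac{\|B_a\|_2}{\|B_a\|_F}.$$
Then $\|B_a\|_F^2=s_a$, and $\delta_2\to0$ is equivalent to (1).

### 2.2 Tensors and diffuseness

Let $E$ be a Euclidean space. For $f\in E^{\otimes a}$, let $\|f\|$ be its Euclidean norm and $\operatorname{sym}f$ its symmetrization. For a non-empty proper subset $S\subset[a]$, let $f_S$ be $f$ arranged as a matrix whose rows are indexed by the slots in $S$. Define
$$\nu(f)=\max_S\|f_S\|_2 .$$
This is a norm, and $\nu(\operatorname{sym}f)\le\nu(f)\le\|f\|$. A bounded sequence of tensors of fixed order $a\geq2$ is called *diffuse* if $\nu(f)\to0$.

For tensors $f,g$ of the same order, $f\boxtimes g$ is the tensor of that order whose entry at $((i_1,j_1),\dots,(i_a,j_a))$ is $f_{i_1\dots i_a}g_{j_1\dots j_a}$. The matrix $(f\boxtimes g)_S$ is the Kronecker product of $f_S$ and $g_S$, so
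$$\langle f\boxtimes g,f'\boxtimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle,\qquad \|(f\boxtimes g)_S\|_2=\|f_S\|_2\|g_S\|_2.\tag{4}$$

Choose vectors $v_1,\dots,v_p\in E$ with $\langle v_i,v_j\rangle=\sigma_{ij}$, and set
$$f_a=\sum_{i=1}^pv_i^{\otimes a},\qquad g_a=f_a/\sqrt{s_a}.$$
The tensor $g_a$ is symmetric and has norm one. Because $a$ is even, all its matrix arrangements are controlled by the single number $\delta_a$.

**Lemma 1.** *For every even $a$ and every $\Sigma\neq0$, we have $\delta_a^2\le\nu(g_a)\le\delta_a^{1/a}$.*

### 2.3 The test statistic

Let $\mathcal T_a$ be the set of tuples $t=(t_1,\dots,t_a)$ in $\{q+1,\dots,T\}$ with $t_{k+1}-t_k>q$, so that $|\mathcal T_a|=\binom{T-aq}{a}$. The statistic of Xu (2026), its null standard deviation and the estimator of the latter are
$$U_q(a)=\frac1{|\mathcal T_a|}\sum_{t\in\mathcal T_a}\sum_{\tau=1}^q\sum_{i,j=1}^p\prod_{k=1}^ax_{i,t_k}x_{j,t_k-\tau},\qquad \sigma(a)=\frac{\sqrt q\,s_a}{|\mathcal T_a|^{1/2}},$$
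$$\hat\sigma(a)=\frac{\sqrt q}{|\mathcal T_a|^{3/2}}\sum_{t\in\mathcal T_a}\Big(\sum_{i=1}^p\prod_{k=1}^ax_{i,t_k}\Big)^2 .$$
The test rejects for large values of $W_a=U_q(a)/\hat\sigma(a)$. We set $W_a=0$ if $\hat\sigma(a)=0$.

Given a standard Gaussian vector $G$, let $\mathcal I(f)$ be the multiple Wiener–Itô integral of a tensor $f$. It is linear in $f$, depends only on $\operatorname{sym}f$, and satisfies $\mathcal I(v^{\otimes a})=H_a(\langle v,G\rangle)$ for unit vectors $v$. Take $G$ in $\mathbb R^q\otimes E\otimes E$ and define
$$\omega_a=q^{-1/2}\sum_{\tau=1}^qe_\tau^{\otimes a},\qquad h_a=\omega_a\boxtimes g_a\boxtimes g_a,\qquad F_a=\frac{\mathcal I(h_a)}{\sqrt{a!}} .$$
The vector $(F_a)_{a\in\mathcal A}$ is $q^{-1/2}$ times a sum of $q$ independent copies of its version for $q=1$. It is a function of the Gaussian array $\langle e_\tau\otimes v_i\otimes v_j,G\rangle$. Its law therefore depends on $\Sigma$ but not on the choice of the $v_i$.

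## 3. Main Results

### 3.1 The exact range of the normal limit

**Assumption 1.** The observations are $x_t=\Sigma^{1/2}z_t$. The entries $z_{it}$ are independent with mean zero and variance one, and
$$\lim_{M\to\infty}\ \sup_{T,i,t}\ \mathrm E\big[z_{it}^2\,1\{|z_{it}|>M\}\big]=0.$$

The last condition holds if the fourth moments are uniformly bounded, or if all $z_{it}$ have one fixed law.

**Proposition 1 (Gaussian reduction).** *Under Assumption 1, $\hat\sigma(a)/\sigma(a)\to1$ in probability. The vectors $(W_a)_{a\in\mathcal A}$ and $(F_a)_{a\in\mathcal A}$ are tight. If either converges in law along a subsequence, the other converges along it to the same limit.*

**Theorem 1 (Criterion for normality).** *Let Assumption 1 hold.*

*(i) If $\delta_a\to0$ for all $a\in\mathcal A$, then $(W_a)_{a\in\mathcal A}$ converges in law to a vector of independent $N(0,1)$ variables.*

*(ii) If $\liminf\delta_a>0$, then every subsequential limit $Y$ of $W_a$ has $\mathrm Ee^{sY}=\infty$ for some $s>0$. In particular,*
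$$\limsup_{x\to\infty}\frac{\Pr(Y>x)}{1-\Phi(x)}=\infty .$$

*Hence $W_a\to N(0,1)$ in law if and only if $\delta_a\to0$.*

**Remark 1.** The conditions on $\Sigma$ in Xu (2026) give $\|B_a\|_2=O(1)$ and $s_a\asymp p$, so that $\delta_a=O(p^{-1/2})$. Part (ii) shows that a failure of normality always affects the rejection tail: the ratio of limiting size to nominal level is unbounded as the level decreases.

### 3.2 The weakest condition on the eigenvalues

By a *spectrum* we mean numbers $\lambda_1\ge\dots\ge\lambda_p\ge0$ with sum $p$. Let $\mathcal V(\lambda)$ be the set of covariance matrices that have these eigenvalues and whose diagonal entries lie in $[1/2,2]$.

**Theorem 2 (The $\sqrt p$ barrier).** *For every spectrum $\lambda$ there is a matrix $\Sigma^*\in\mathcal V(\lambda)$ such that, for every even $a\ge4$,*
$$c_a\min\Big\{1,\frac{\lambda_1}{\sqrt p}\Big\}\le\delta_a(\Sigma^*)\le\max_{\Sigma\in\mathcal V(\lambda)}\delta_a(\Sigma)\le2^{a/2-1}\frac{\lambda_1}{\sqrt p},\tag{5}$$
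*where $c_a>0$ depends only on $a$. Under Assumption 1, the following therefore hold for any sequence of spectra.*

*(i) If $\lambda_1=o(\sqrt p)$, the conclusion of Theorem 1(i) holds for every choice of $\Sigma\in\mathcal V(\lambda)$.*

*(ii) If $\liminf\lambda_1/\sqrt p>0$ and $\Sigma=\Sigma^*$, the conclusion of Theorem 1(ii) holds for every even $a\ge4$.*

**Remark 2.** At order two, (1) shows that a large eigenvalue is harmless when there are many others of the same size. At orders $a\ge4$, no choice of $\lambda_2,\dots,\lambda_p$ guarantees this.

**Remark 3.** Some freedom in the variances is needed for a statement about every spectrum. If $\lambda_2=\dots=\lambda_p$ and all variances equal one, then $|\sigma_{ij}|=(\lambda_1-1)/(p-1)$ for $i\ne j$. As $p\to\infty$, the criterion then becomes $\lambda_1=o(p^{1-1/a})$. Section 4.1 shows that the rate $\sqrt p$ is still sharp for correlation matrices.

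### 3.3 The limit under many factors

Let $u_1,\dots,u_p$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $0<\rho\le1$. Consider the correlation matrix
$$\Sigma=\rho\,\big(\langle u_i,u_j\rangle\big)_{i,j}+(1-\rho)I_p .\tag{6}$$
It describes $d$ common factors that explain a fraction $\rho$ of each variance. Both $d$ and $\rho$ may depend on $T$.

Put $\gamma_n=4^{-n}\binom{2n}n$ and
$$P_n(z_1,\dots,z_n)=\gamma_n^{-1/2}\sum_{m_1+2m_2+\dots+nm_n=n}\ \prod_{k=1}^n\frac{H_{m_k}(z_k)}{(2k)^{m_k/2}\,m_k!}.$$
By the generating function of the Hermite polynomials, $\gamma_n^{1/2}P_n(Z_1,\dots,Z_n)$ is the coefficient of $w^n$ in (3). Its variance is the coefficient of $w^n$ in $(1-w)^{-1/2}$, which is $\gamma_n$. For independent standard normal variables $Z_{k,\tau}$, set
$$\mathcal X_n=q^{-1/2}\sum_{\tau=1}^qP_n(Z_{1,\tau},\dots,Z_{n,\tau}).$$
The $\mathcal X_n$ are centred and uncorrelated, with variance one.

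**Theorem 3 (Multiplicative chaos limit).** *Let Assumption 1 and (6) hold, with $p,d\to\infty$. Suppose that*
$$\eta_a=\lim\ (a-1)!!\,\frac{p\,\rho^a}{d^{a/2}}\in[0,\infty]$$
*exists for each $a\in\mathcal A$. Put $\theta_a=\eta_a/(1+\eta_a)$, with $\theta_a=1$ if $\eta_a=\infty$. There are sets $\Omega_T$ of loadings, with probability tending to one, such that for every deterministic choice of loadings in $\Omega_T$,*
$$(W_a)_{a\in\mathcal A}\ \xrightarrow{d}\ \Big(\theta_a\mathcal X_{a/2}+\sqrt{1-\theta_a^2}\,N_a\Big)_{a\in\mathcal A}.\tag{7}$$
*Here the $N_a$ are independent standard normal variables, independent of the $Z_{k,\tau}$.*

No relation between the growth rates of $T$ and $(p,d)$ is required.

**Corollary 1.** *In the setting of Theorem 3, the sets $\Omega_T$ can be chosen so that the following hold.*

*(i) We have $\|\Sigma\|_2=\rho p/d+o(\sqrt p)$. Condition (1) holds, and $W_2$ is asymptotically normal.*

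*(ii) For $a\in\mathcal A$ with $a\ge4$, $W_a$ is asymptotically normal if and only if $\eta_a=0$.*

*(iii) If $a\in\mathcal A$ and $a/2$ is odd, then (2) holds for every value of $\eta_a$.*

*(iv) If the data are Gaussian, $a=2n\in\mathcal A$ and $\eta_a=\infty$, the standardized mean-testing statistic satisfies*
$$\Big\{\binom Ta s_a\Big\}^{-1/2}\sum_{t_1<\dots<t_a}\sum_{i=1}^p\prod_{k=1}^ax_{i,t_k}\ \xrightarrow{d}\ \frac{H_n(Z)}{\sqrt{n!}},\qquad Z\sim N(0,1).$$

**Remark 4.** By (iii) and (iv), condition (2) does not imply normality at order six even for a Gaussian mean test. The product in Assumption 3(a) of the arXiv version of Zhang et al. (2023) must therefore be taken in absolute value for their Proposition 3.4 to hold. The example does not contradict their theorem under cumulant decay.

### 3.4 The largest possible dependence on order two

The next theorem applies to arbitrary deterministic covariance matrices.

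**Theorem 4 (Extremality of the chaos law).** *Let Assumption 1 hold and let $n\ge2$. Suppose that $(W_2,W_{2n})\to(X,Y)$ in law, with $X\sim N(0,1)$. Then*
$$\theta=\lim\ (2n-1)!!\,\frac{\big\{\sum_i(\sum_j\sigma_{ij}^2)^n\big\}^2}{s_{2n}\,s_2^n}$$
*exists and belongs to $[0,1]$, and*
$$\mathrm E(Y\mid X)=\frac{\theta}{\sqrt{q^{n-1}(2n-1)!!}}\cdot\frac{H_n(X)}{\sqrt{n!}} .$$
*In particular, $\operatorname{Var}Y=1$ and*
$$\operatorname{Var}\mathrm E(Y\mid X)\le\frac1{q^{n-1}(2n-1)!!}.$$
*Equality holds if and only if $(X,Y)$ has the law of $(\mathcal X_1,\mathcal X_n)$.*

**Remark 5.** Suppose that the rows of $\Sigma$ have equal Euclidean norms. Then $\theta$ is the limit of $(2n-1)!!$ divided by the standardized $2n$-th moment about zero of the $p^2$ entries of $\Sigma$. Under (1), the chaos law at order four is thus forced whenever this kurtosis tends to $3$. For such matrices the bound $\theta\le1$ is an asymptotic analogue of the inequality of Sidel'nikov (1974), and it follows from the same tensor Cauchy–Schwarz argument.

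## 4. Numerical Illustrations

The values below are computed from the limit laws, without simulation. We take $q=1$ and keep $\rho$ fixed in (6).

### 4.1 At the barrier

Let $d=\lfloor\sqrt p\rfloor$. Then $\|\Sigma\|_2\sim\rho\sqrt p$, $\eta_4=3\rho^4$, and $\eta_a=0$ for $a\ge6$. Every order except four is asymptotically normal, and $W_4$ is asymptotically dependent on $W_2$. So $o(\sqrt p)$ cannot be replaced by $O(\sqrt p)$, even for correlation matrices that satisfy (1).

### 4.2 Beyond the barrier

Let $d=\lfloor p^{1/4}\rfloor$. Then $\theta_2=\theta_4=\theta_6=1$, and the joint limit is as follows.

| Statistic | Limit | Variance explained by lower orders |
|---|---|---|
| $W_2$ | $Z_1$ | $0$ |
| $W_4$ | $H_2(Z_1)/\sqrt6+\sqrt{2/3}\,Z_2$ | $1/3$ |
| $W_6$ | $H_3(Z_1)/\sqrt{90}+\sqrt{2/5}\,Z_1Z_2+\sqrt{8/15}\,Z_3$ | $7/15$ |

In general, $P_n$ equals $Z_n/\sqrt{2n\gamma_n}$ plus a polynomial in $Z_1,\dots,Z_{n-1}$. Hence $P_1,\dots,P_{n-1}$ explain a fraction $1-1/(2n\gamma_n)$ of its variance. This fraction tends to one as $n\to\infty$.

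The combination recommended in Xu (2026) is $(W_2+W_4+W_6)/\sqrt3$. Given $Z_1$, its limit is normal with mean
$$\psi(Z_1)=\{Z_1+H_2(Z_1)/\sqrt6+H_3(Z_1)/\sqrt{90}\}/\sqrt3 .$$
Its limiting size at critical value $x$ is therefore at least $\frac12\Pr\{\psi(Z_1)>x\}$. The function $\psi$ increases on $[1,\infty)$, with $\psi(2.5)>3.1$ and $\psi(3)>4.7$. At nominal level $10^{-3}$ the limiting size thus exceeds $3\times10^{-3}$. At critical value $4.7$, where the nominal level is $1.3\times10^{-6}$, it exceeds $6.7\times10^{-4}$.

## 5. Technical Proofs

We use three standard facts.

**(F1)** (Janson, 1997, Chapters 3, 5 and 7.) Integrals of different orders are orthogonal. At order $a$, $\mathrm E\,\mathcal I(f)\mathcal I(g)=a!\langle\operatorname{sym}f,\operatorname{sym}g\rangle$. A product of integrals is the sum of the integrals of the contracted tensors, over all partial matchings of the slots that join no two slots of the same factor. Its expectation is the sum over the perfect matchings of this kind. On Gaussian polynomials of bounded degree, the $L^r$ norms with $2\le r<\infty$ are equivalent, with constants free of the dimension.

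**(F2)** (Nualart and Peccati, 2005; Peccati and Tudor, 2005.) A finite vector of integrals of fixed orders at least two converges to a centred Gaussian vector if its covariance matrix converges and all non-trivial self-contractions of its symmetrized kernels tend to zero. Each such contraction has norm at most $\nu(f)\|f\|$, so this applies to diffuse kernels.

**(F3)** (Mossel et al., 2010, Section 3.) Let $Q$ be a multilinear polynomial of degree at most $k$ in independent standardized variables with fourth moments at most $\kappa$. Then $\mathrm EQ^4\le C(k,\kappa)(\mathrm EQ^2)^2$.

**Proof of Lemma 1.** The matrix $f_2$ has the same non-zero eigenvalues as $\Sigma$, so $\nu(g_2)=\delta_2\le 1$. Now let $a\ge4$, $g=g_a$ and $|S|=r$. Put $\chi_r=\operatorname{tr}\{(g_Sg_S^\top)^2\}$. Since $\|g_S\|_F=1$,
$$\|g_S\|_2^4\le\chi_r\le\|g_S\|_2^2,\qquad \chi_r=\chi_{a-r}=s_a^{-2}\sum_{i,j,k,l}(\sigma_{ij}\sigma_{kl})^r(\sigma_{ik}\sigma_{jl})^{a-r}.\tag{8}$$
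Write $\alpha=|\sigma_{ij}\sigma_{kl}|$ and $\beta=|\sigma_{ik}\sigma_{jl}|$. Then $\sum\beta^a=s_a^2$, and
$$\delta_a^4\le s_a^{-2}\sum(\alpha\beta)^{a/2}=s_a^{-2}\operatorname{tr}B_a^4\le\delta_a^2 .$$
For $1\le r\le a/2$ we have $\alpha^r\beta^{a-r}=\{(\alpha\beta)^{a/2}\}^{2r/a}(\beta^a)^{1-2r/a}$. Hölder's inequality gives $\chi_r\le\delta_a^{4r/a}\le\delta_a^{4/a}$, so $\nu(g)\le\delta_a^{1/a}$.

Conversely, $2(\alpha\beta)^{a/2}\le\alpha^2\beta^{a-2}+\alpha^{a-2}\beta^2$. The exponents on the right are even, so the absolute values there can be dropped. Summing gives $2\delta_a^4\le\chi_2+\chi_{a-2}\le2\nu(g)^2$. ∎

**Proof of Proposition 1.** We use Lindeberg replacement, as in the invariance principles of Mossel et al. (2010) and Nourdin et al. (2010), applied to blocks of time. Take the $v_i$ to be the rows of $\Sigma^{1/2}$, and put $K(t)=\langle g_a,z_{t_1}\otimes\dots\otimes z_{t_a}\rangle$. Then $\mathrm EK(t)^2=1$, and
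$$V_a:=\frac{U_q(a)}{\sigma(a)}=\frac1{\sqrt{q|\mathcal T_a|}}\sum_{t,\tau}K(t)K(t-\tau),\qquad \frac{\hat\sigma(a)}{\sigma(a)}=\frac1{|\mathcal T_a|}\sum_tK(t)^2 .$$
Distinct pairs $(t,\tau)$ use distinct sets of $2a$ times. The summands of $V_a$ are therefore orthonormal and multilinear in the $z_{it}$. In particular $\mathrm EV_a^2=\mathrm EF_a^2=1$.

It suffices to prove that $\hat\sigma(a)/\sigma(a)\to1$ in probability, and that $\mathrm E\varphi(V)-\mathrm E\varphi(F)\to0$ for every bounded $\varphi$ with three bounded continuous derivatives.

*Step 1: truncation.* Let $\epsilon_M^2$ be the supremum in Assumption 1, and let $z'_{it}$ be the standardized version of $z_{it}1\{|z_{it}|\le M\}$. For large $M$ we have $\mathrm E(z_{it}-z'_{it})^2\le4\epsilon_M^2$, so $\mathrm Ez_{it}z'_{it}\ge1-2\epsilon_M^2\geq0$. If $Q$ is multilinear and homogeneous of degree $k$ with $\mathrm EQ^2=1$, orthogonality of distinct monomials gives
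$$\mathrm E\{Q(z)-Q(z')\}^2\le2\{1-(1-2\epsilon_M^2)^k\}\le4k\epsilon_M^2 .$$
Truncation thus changes $V_a$ by $O(\epsilon_M)$ in $L^2$, and $\hat\sigma(a)/\sigma(a)$ by $O(\epsilon_M)$ in $L^1$, uniformly in $T$. We may assume that the $z_{it}$ are uniformly bounded.

Then $\mathrm EK(t)^4=O(1)$ by (F3). Only a fraction $O(1/T)$ of the pairs of tuples share a time point. Hence $\hat\sigma(a)/\sigma(a)$ has mean one and variance $O(1/T)$.

*Step 2: blocking.* Let $\ell=\lfloor\sqrt T\rfloor$ and $L=\lfloor T/(\ell+q)\rfloor$. For $b\le L$, set
$$J_b=\{(b-1)(\ell+q)+q+1,\dots,b(\ell+q)\},\qquad Y_b=\ell^{-1/2}\sum_{t\in J_b}\sum_{\tau=1}^qe_\tau\otimes z_t\otimes z_{t-\tau}.$$
The $Y_b$ are independent and centred, with identity covariance. The tuples with entries in $a$ different sets $J_b$ belong to $\mathcal T_a$, and there are $\binom La\ell^a\sim|\mathcal T_a|$ of them. By orthonormality, $V_a-\tilde V_a(Y)\to0$ in $L^2$, where
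$$\tilde V_a(Y)=\binom La^{-1/2}\sum_{b_1<\dots<b_a}\langle h_a,Y_{b_1}\otimes\dots\otimes Y_{b_a}\rangle .$$

*Step 3: replacement.* Replace the $Y_b$ one at a time by independent standard Gaussian vectors $\Gamma_b$. At stage $b$, each $\tilde V_a$ is affine in the $b$-th vector. Its linear part has variance $a/L$. That part is a multilinear polynomial of degree at most $2a$ in independent bounded or Gaussian variables, so its third absolute moment is $O(L^{-3/2})$ by (F3).

The first two moments of $Y_b$ and $\Gamma_b$ agree. A second-order Taylor expansion therefore bounds the change in $\mathrm E\varphi$ by $O(L^{-3/2})$. The total change is $O(L^{-1/2})$.

*Step 4: identification.* Take $G=L^{-1/2}\sum_b\Gamma_b$. For distinct $b_1,\dots,b_a$, Gaussian integration by parts gives
$$\mathrm E\big[\mathcal I(h_a)\langle h_a,\Gamma_{b_1}\otimes\dots\otimes\Gamma_{b_a}\rangle\big]=a!\,L^{-a/2}.$$
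Hence $\mathrm E[F_a\tilde V_a(\Gamma)]=\{a!\binom La/L^a\}^{1/2}\to1$. Both variables have second moment one, so their difference tends to zero in $L^2$. ∎

**Proof of Theorem 1.** By Proposition 1 we may work with the $F_a$. If $\delta_a\to0$, then $h_a$ is diffuse by Lemma 1 and (4). The $F_a$ are orthonormal, so (F2) proves (i).

For (ii), expand $\mathrm EF_a^k$ by (F1). A perfect matching contributes $(a!)^{-k/2}$ times the contraction of $k$ copies of $\omega_a$, times the square of the contraction of $k$ copies of $g_a$. The first contraction is at least $q^{-k/2}$. Every term is therefore non-negative, and $\mathrm EF_a^k\ge0$ for all $k$.

Write $g=g_a$, choose $S$ with $\|g_S\|_2=\nu(g)$, and let $k\ge4$ be even. Arrange the $k$ copies in a ring in which neighbours share alternately $|S|$ and $a-|S|$ slots. The contraction of the copies of $g$ is then $\operatorname{tr}\{(g_Sg_S^\top)^{k/2}\}\ge\nu(g)^k$. There are at least $(k-1)!/2$ such matchings. By Lemma 1,
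$$\mathrm EF_a^k\ge\tfrac12(k-1)!\,\big(\delta_a^4/\sqrt{q\,a!}\big)^k .$$

By (F1), moments pass to any subsequential limit $Y$. Thus $\mathrm EY^2=1$, the odd moments of $Y$ are non-negative, and $\mathrm EY^k\ge\frac12(k-1)!\,c^k$ for even $k\ge4$ and some $c>0$. For such $k$,
$$\mathrm EY_+^{k+1}\ge\tfrac12\mathrm E|Y|^{k+1}\ge\tfrac12\mathrm EY^k\ge\tfrac14(k-1)!\,c^k .$$
Summing the exponential series gives $\mathrm Ee^{sY}=\infty$ for $s>1/c$. This rules out $\Pr(Y>x)=O\{1-\Phi(x)\}$. The final equivalence follows by passing to subsequences. ∎

The lower bound in Theorem 2 needs matrices with prescribed eigenvalues whose entries are evenly spread.

**Lemma 2.** *Let $\mu_1,\dots,\mu_k\ge0$ have mean $\bar\mu$. There is a symmetric $k\times k$ matrix $D$ with these eigenvalues and constant diagonal $\bar\mu$ such that, for every even $a\ge4$,*
$$\sum_{i,j}D_{ij}^a\le C_a\Big\{k\bar\mu^a+k^{2-a}\Big(\sum_l\mu_l^2\Big)^{a/2}\Big\},$$
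*where $C_a$ depends only on $a$.*

**Proof.** Index rows and columns by $\mathbb Z_k$. The discrete Hartley matrix
$$Q_{jl}=k^{-1/2}\{\cos(2\pi jl/k)+\sin(2\pi jl/k)\}$$
is orthogonal and satisfies $Q_{jl}^2+Q_{-j,l}^2=2/k$. For a uniform random permutation $\pi$, put $D^0=Q\operatorname{diag}(\mu_{\pi(l)})Q^\top$. Then $D^0_{jj}+D^0_{-j,-j}=2\bar\mu$, so all diagonal entries lie in $[0,2\bar\mu]$.

For $i\ne j$ we have $D^0_{ij}=(2/k)\sum_lc_l\mu_{\pi(l)}$, where $|c_l|\le1$ and $\sum_lc_l=0$. The function $c\mapsto\mathrm E(\sum_lc_l\mu_{\pi(l)})^a$ is convex, so its maximum over this polytope is attained at a vertex. A vertex has $\lfloor k/2\rfloor$ entries equal to $1$, equally many equal to $-1$, and at most one zero.

Pair each entry $1$ with an entry $-1$. Swapping the values of $\pi$ independently within the pairs preserves its law. Khintchine's inequality, together with $(\mu-\mu')^2\le\mu^2+\mu'^2$, gives
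$$\mathrm E\sum_{i\ne j}(D^0_{ij})^a\le2^a(a-1)!!\,k^{2-a}\Big(\sum_l\mu_l^2\Big)^{a/2}.$$
Since $\sum_{a\ge4}2^{-a}<1$, Markov's inequality provides one permutation for which the sum is at most $2^a$ times this bound for every even $a\ge4$.

Finally, for each pair $j\ne-j$, rotate the corresponding coordinate plane until its two diagonal entries agree. This is possible because a quarter turn exchanges them. All diagonal entries then equal $\bar\mu$. The combined rotation has absolute row and column sums at most $\sqrt2$, so conjugation by it increases each entrywise $\ell_a$-norm by a factor of at most $2$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $\Sigma\in\mathcal V(\lambda)$. Entrywise, $0\le B_a\le2^{a/2-2}\,\Sigma\circ\Sigma$, where $\circ$ is the Hadamard product. The Schur product theorem gives $\Sigma\circ(\lambda_1I_p-\Sigma)\succeq0$, so $\|\Sigma\circ\Sigma\|_2\le2\lambda_1$. Also $s_a\ge\sum_i\sigma_{ii}^a\ge p$. This proves the last inequality in (5).

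*Lower bound.* For any index set $J$, testing $B_a$ on the indicator of $J$ and applying Jensen's inequality gives
$$\|B_a\|_2\ge\frac1{|J|}\sum_{i,j\in J}|\sigma_{ij}|^{a/2}\ge|J|\Big(\frac1{|J|^2}\sum_{i,j\in J}\sigma_{ij}^2\Big)^{a/4}.\tag{9}$$
This step uses $a\ge4$. Put $m=\lceil\lambda_1\rceil\le2\lambda_1$ and $\Lambda=\sum_l\lambda_l^2$.

Suppose first that $m>p/3$. Apply Lemma 2 to the whole spectrum to obtain a correlation matrix $\Sigma^*$. Here $\Lambda\ge p^2/36$, so (9) gives $\|B_a\|_2\ge6^{-a/2}p$. Since $\|B_a\|_F\le p$, we get $\delta_a\ge6^{-a/2}$.

Suppose next that $m\le p/3$. Split the spectrum into two groups, the first consisting of $\lambda_1$ and the $m-1$ smallest eigenvalues. Those $m-1$ eigenvalues sum to at most $m-1$, so the first group has sum in $[m/2,2m]$. The means of the two groups therefore lie in $[1/2,2]$ and $[1/2,3/2]$.

Apply Lemma 2 to each group and let $\Sigma^*$ be the resulting block-diagonal matrix. It belongs to $\mathcal V(\lambda)$ and does not depend on $a$. The entries of the first block are bounded by $2$, and the second block has size at least $2p/3$. Hence
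$$s_a\le C_a'\,(m^2+p+p^{2-a}\Lambda^{a/2}).$$
The first block has squared Frobenius norm at least $\lambda_1^2\ge m^2/4$. Applying (9) to that block and to $J=[p]$ gives
$$\|B_a\|_2^2\ge\max\{2^{-a}m^2,\ p^{2-a}\Lambda^{a/2}\}.$$
Thus $\delta_a^{-2}\le C_a''(1+p/\lambda_1^2)$, which completes (5). Statements (i) and (ii) follow from Theorem 1 and the bound $\delta_2\le\lambda_1/\sqrt p$. ∎

For Theorems 3 and 4 we first record a consequence of the product formula.

**Lemma 3.** *Let $c_1,\dots,c_r$ be diffuse tensors of distinct orders, and suppose that each $\zeta_k=\mathcal I(c_k)$ has variance tending to one. For fixed $m_1,\dots,m_r\geq0$,*
$$\mathcal I\Big(\bigotimes_kc_k^{\otimes m_k}\Big)-\prod_kH_{m_k}(\zeta_k)\to0\quad\text{in }L^2 .$$

**Proof.** We may assume that the $c_k$ are symmetric. Denote the integral by $\mathcal I_m$, and expand $\zeta_k\mathcal I_m$ by (F1). The empty matching gives $\mathcal I_{m+e_k}$. The matchings that join $c_k$ completely to one copy of itself give $m_k\operatorname{Var}(\zeta_k)\,\mathcal I_{m-e_k}$ in total.

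In any other matching, $c_k$ is joined to some factor $c_j$ along a non-empty set of slots that is a proper subset for at least one of the two tensors. Their contraction has norm at most $\max\{\nu(c_k)\|c_j\|,\nu(c_j)\|c_k\|\}$, which tends to zero. By Cauchy–Schwarz, contracting the result with each remaining factor multiplies its norm by at most the norm of that factor. Therefore
$$\mathcal I_{m+e_k}=\zeta_k\mathcal I_m-m_k\mathcal I_{m-e_k}+o_{L^2}(1).$$
This is the Hermite recursion. Induction on $\sum_km_k$ finishes the proof, since by (F1) the errors also vanish in $L^4$ and may be multiplied by $\zeta_k$. ∎

**Proposition 2.** *Let $A$ be a sequence of symmetric matrices on $E$ with $\|A\|_F=1$ and $\|A\|_2\to0$. Then*
$$\|\operatorname{sym}A^{\otimes n}\|^2\to1/(2n-1)!!.\tag{10}$$
*Put $M_n=\operatorname{sym}A^{\otimes n}/\|\operatorname{sym}A^{\otimes n}\|$. Suppose that for each $a=2n\in\mathcal A$,*
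$$g_a=\sqrt{t_a}\,M_n+R_a,\qquad R_a\perp M_n,\qquad \nu(R_a)\to0,\qquad t_a\to\theta_a .$$
*Then $(F_a)_{a\in\mathcal A}$ converges in law to the right side of (7).*

**Proof.** It is enough to treat $q=1$, where $F_a=\mathcal I(g_a\boxtimes g_a)/\sqrt{a!}$.

*Step 1: matchings.* For a perfect matching $\pi$ of $[2n]$, let $A_\pi$ be the tensor with entries $\prod_{\{k,l\}\in\pi}A_{i_ki_l}$. Then $\operatorname{sym}A^{\otimes n}$ is the average of the $(2n-1)!!$ tensors $A_\pi$.

The union of two matchings $\pi,\pi'$ consists of alternating cycles, where a shared pair counts as a cycle of length two. If there are $m_k$ cycles of length $2k$, then
$$\langle A_\pi,A_{\pi'}\rangle=\prod_k(\operatorname{tr}A^{2k})^{m_k}\to1\{\pi=\pi'\},\tag{11}$$
because $\operatorname{tr}A^2=1$ and $\operatorname{tr}A^{2k}\le\|A\|_2^{2k-2}$. This proves (10).

Up to the ordering of rows and columns, $(A_\pi)_S$ is a Kronecker product. It has one factor $A$ for each pair of $\pi$ split by $S$, and a unit row or column vector for every other pair. Hence
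$$\|(A_\pi)_S\|_2=\|A\|_2^{\,\#\{\text{pairs of }\pi\text{ split by }S\}}.\tag{12}$$

*Step 2: single cycles.* For each $k$, fix matchings $\pi,\pi'$ of $[2k]$ whose union is one cycle, and put
$$c_k=(2k)^{-1/2}A_\pi\boxtimes A_{\pi'},\qquad \zeta_k=\mathcal I(c_k).$$
The cycle is connected, so every non-empty proper $S$ splits a pair of $\pi$ or of $\pi'$. By (4) and (12), $c_k$ is diffuse.

By (F1), $\operatorname{Var}\zeta_k$ is the sum of the inner products of $c_k$ with its $(2k)!$ slot permutations. By (11), only the permutations that preserve both matchings contribute in the limit, each giving $1/(2k)$. There are $2k$ of them, since the image of one point can be chosen freely and determines the rest. So $\operatorname{Var}\zeta_k\to1$.

*Step 3: the main term.* The symmetric group acts transitively on the ordered pairs $(\pi,\pi')$ with given cycle counts $(m_k)$. The stabilizer has order $\prod_k(2k)^{m_k}m_k!$, so the number of such pairs is $(2n)!/\prod_k(2k)^{m_k}m_k!$. This is the classical count of coset types (Macdonald, 1995, Chapter VII).

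For each such pair, Lemma 3 gives
$$\mathcal I(A_\pi\boxtimes A_{\pi'})=\prod_k(2k)^{m_k/2}H_{m_k}(\zeta_k)+o_{L^2}(1).$$
By (10), $M_n\boxtimes M_n=\{1+o(1)\}\sum_{\pi,\pi'}A_\pi\boxtimes A_{\pi'}/(2n-1)!!$. Since $\sqrt{(2n)!}/(2n-1)!!=\gamma_n^{-1/2}$, we obtain
$$\frac{\mathcal I(M_n\boxtimes M_n)}{\sqrt{(2n)!}}=P_n(\zeta_1,\dots,\zeta_n)+o_{L^2}(1).\tag{13}$$

*Step 4: the remainder.* The tensor
$$\Delta_a=g_a\boxtimes g_a-t_a\,M_n\boxtimes M_n=R_a\boxtimes g_a+\sqrt{t_a}\,M_n\boxtimes R_a$$
is symmetric. By (4) it is diffuse and $\|\Delta_a\|^2=1-t_a^2$. Since $R_a$ is symmetric, $\langle R_a,A_\pi\rangle=\langle R_a,\operatorname{sym}A^{\otimes n}\rangle=0$ for all $\pi$. Hence $\Delta_a\perp c_n$.

The variables $\zeta_k$, for $2k\le\max\mathcal A$, and $\mathcal I(\Delta_a)/\sqrt{a!}$, for $a\in\mathcal A$, are therefore mutually uncorrelated. By (F2) they converge jointly to independent variables $Z_k$ and $\sqrt{1-\theta_a^2}\,N_a$. Together with (13), this proves the proposition. ∎

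**Proof of Theorem 3.** Take $E=\mathbb R^d\oplus\mathbb R^p$, $v_i=(\sqrt\rho\,u_i,\sqrt{1-\rho}\,e_i)$ and $A=d^{-1/2}I_d\oplus0$. Fix $a=2n$ and put $\bar f=\rho^{n}\,\mathrm Eu_1^{\otimes a}$.

A standard Gaussian vector is a uniform direction times an independent radius. Wick's formula therefore shows that $\bar f$ is a positive multiple of $M_n$, and that
$$\kappa_a:=\|\bar f\|^2=\mathrm E\sigma_{12}^a=\frac{\rho^a(a-1)!!}{d(d+2)\cdots(d+a-2)}\le\frac1d .$$
Put $y_i=v_i^{\otimes a}-\bar f$ and $R=\sum_iy_i$, so that $f_a=p\bar f+R$. By rotation invariance, $\langle v_i^{\otimes a},\bar f\rangle=\kappa_a$ for every value of $u_i$. Thus $R\perp M_n$ and $\langle y_i,y_j\rangle=\sigma_{ij}^a-\kappa_a$.

We show that, in probability,
$$\|R\|^2/p\to1,\qquad \nu(R)/\sqrt p\to0.\tag{14}$$
For the first statement, write $\|R\|^2=p(1-\kappa_a)+2\sum_{i<j}(\sigma_{ij}^a-\kappa_a)$. Each summand has conditional mean zero given either $u_i$ or $u_j$, so the summands are uncorrelated. The variance is at most $2p^2\kappa_{2a}\le2p^2/d=o(p^2)$.

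For the second statement, fix $S$ and put $X_i=(y_i)_S$. Then
$$\mathrm E\|R_S\|_2^4\le\sum_{i,j,k,l}\mathrm E\operatorname{tr}(X_iX_j^\top X_kX_l^\top).$$
Suppose that some index, say $i$, occurs exactly once. Every slot of $y_i$ is contracted with a tensor built from vectors orthogonal to $(0,e_i)$. We may therefore replace $y_i$ by $\rho^nu_i^{\otimes a}-\bar f$. This tensor is centred and independent of the other factors, so the term vanishes.

The $p$ terms with four equal indices are each at most one. Each of the remaining $3p(p-1)$ terms involves two indices $i\ne j$, and its trace is bounded in absolute value by
$$\max\{\|X_iX_j^\top\|_F^2,\|X_i^\top X_j\|_F^2\}\le\big(|\sigma_{ij}|+3\sqrt{\kappa_a}\big)^2 .$$
To see the last inequality, expand $y_i$ and $y_j$. The product of the two rank-one parts has norm at most $|\sigma_{ij}|$, and each of the other three products has norm at most $\|\bar f\|$. The right side has expectation at most $20/d$. Hence $\mathrm E\|R_S\|_2^4\le p+60p^2/d=o(p^2)$, which proves (14).

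Choose $\epsilon_T\to0$ slowly enough that the event
$$\Omega_T=\Big\{\big|\|R\|^2/p-1\big|\le\epsilon_T\ \text{ and }\ \nu(R)\le\epsilon_T\sqrt p\ \text{ for all }a\in\mathcal A\cup\{2\}\Big\}$$
has probability tending to one. On $\Omega_T$ we have $s_a=p^2\kappa_a+p\{1+o(1)\}$. Proposition 2 applies with $R_a=R/\sqrt{s_a}$ and $t_a=p^2\kappa_a/s_a\to\theta_a$. Proposition 1 then gives (7). ∎

**Proof of Corollary 1.** (i) For $a=2$ we have $\bar f=(\rho/d)I_d\oplus0$. By (14), $\|\Sigma\|_2=\|f_2\|_2=\rho p/d+o(\sqrt p)$ and $s_2=\rho^2p^2/d+p\{1+o(1)\}$. Hence $\delta_2\to0$.

(ii) If $\eta_a=0$, use (7). If $\eta_a>0$ and $a=2n\ge4$, then
$$\nu(g_a)\ge\langle g_a,A\otimes A^{\otimes(n-1)}\rangle=\sqrt{t_a}\,\|\operatorname{sym}A^{\otimes n}\|,$$
which stays away from zero by (10). Lemma 1 and Theorem 1(ii) apply.

(iii) If $|S|=n$ is odd, then $S$ splits a pair of every matching. By (12) and (14), $\|(g_a)_S\|_2\to0$. By (8), $\chi_n\to0$, and this is (2).

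(iv) Step 4 of the proof of Proposition 1, with $g_a$ and the $z_t$ in place of $h_a$ and the $\Gamma_b$, shows that the statistic equals $\mathcal I(g_a)/\sqrt{a!}+o_{L^2}(1)$. The law of $\mathcal I(g_a)$ depends only on $\Sigma$. Since $t_a\to1$, (10) gives $g_a=\sqrt{(2n-1)!!}\operatorname{sym}A^{\otimes n}+o(1)$ in norm. Now apply Lemma 3 and (F2) to the diffuse tensor $A/\sqrt2$, and use $(2n)!=2^nn!\,(2n-1)!!$. ∎

**Proof of Theorem 4.** By Theorem 1, $\delta_2\to0$, so $A=g_2$ satisfies $\|A\|_F=1$ and $\|A\|_2\to0$. By Proposition 1 and (F1), $(F_2,F_{2n})\to(X,Y)$ in law and with all moments. In particular $\operatorname{Var}Y=1$. We have
$$\langle g_{2n},A^{\otimes n}\rangle=\frac{\sum_i(\sum_j\sigma_{ij}^2)^n}{s_{2n}^{1/2}s_2^{n/2}}\ge0 .$$
Put $t=\langle g_{2n},M_n\rangle^2$, which is at most one by Cauchy–Schwarz. By (10),
$$(2n-1)!!\,\langle g_{2n},A^{\otimes n}\rangle^2=t+o(1).$$

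Lemma 3, applied to $h_2/\sqrt2$, gives $H_k(F_2)=2^{-k/2}\mathcal I(h_2^{\otimes k})+o_{L^2}(1)$. Orthogonality of different orders yields $\mathrm E[YH_k(X)]=0$ for $k\ne n$. For $k=n$, use (4) and $\langle\omega_{2n},\omega_2^{\otimes n}\rangle=q^{(1-n)/2}$ to get
$$\mathrm E[F_{2n}H_n(F_2)]=\sqrt{\frac{(2n)!}{2^nq^{n-1}}}\,\langle g_{2n},A^{\otimes n}\rangle^2+o(1)=\frac{\sqrt{n!}\;t}{\sqrt{q^{n-1}(2n-1)!!}}+o(1).$$
The left side converges, so $t$ converges to some $\theta\in[0,1]$. Completeness of the Hermite polynomials gives the formula for $\mathrm E(Y\mid X)$ and the variance bound.

Equality means that $\theta=1$. In that case $g_{2n}=\sqrt t\,M_n+R_{2n}$ with $R_{2n}\perp M_n$ and $\nu(R_{2n})\le\sqrt{1-t}\to0$. Also $g_2=M_1$. Proposition 2 identifies the law of $(X,Y)$ with that of $(\mathcal X_1,\mathcal X_n)$.

Conversely, the coefficient of $H_n(z_1)/\sqrt{n!}$ in $P_n$ is $\{(2n-1)!!\}^{-1/2}$, and all other terms have conditional mean zero given $Z_1$. Since $\mathrm E\{H_n(Z_{1,\tau})\mid\mathcal X_1\}=q^{-n/2}H_n(\mathcal X_1)$, the pair $(\mathcal X_1,\mathcal X_n)$ attains the bound. ∎

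## 6. Conclusions

Under Assumption 1, for matrices with trace $p$ and variances in $[1/2,2]$, the spectral condition of Xu (2026) can be weakened to $\|\Sigma\|_2=o(\sqrt p)$. It cannot be weakened further in terms of eigenvalues once an order $a\ge4$ is used. For an individual matrix, the exact condition is $\delta_a\to0$.

A correctly calibrated order-two test does not validate the higher orders. With many factors it remains normal, while the others can converge to dependent coefficients of a multiplicative chaos whose upper tails are heavier than Gaussian.

The results concern the null distribution for fixed orders and a fixed number of lags. They do not describe power, nor do they classify all limits that can arise when $\delta_a$ stays away from zero.
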